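\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbb{E}_w}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Three Posterior Moments Determine the Learning Coefficient in Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The free energy and the generalization loss of a singular statistical model are governed by its learning coefficient, the real log canonical threshold $\lambda$.
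The standard consistent estimators of $\lambda$ use the tempered posterior of the Widely Applicable Bayesian Information Criterion (WBIC), whereas inference and the Widely Applicable Information Criterion (WAIC) use the ordinary posterior.
We prove that tempering is unnecessary.
An explicit formula in the moments of order at most three of the pointwise log-likelihoods, taken under the ordinary posterior, converges to $\lambda$ under Watanabe's fundamental conditions, whether or not the model is realizable.
Any diverging number of posterior draws suffices.
For sample size $n$, $(\log n)^3$ draws also give the multiplicity, and the free energy up to $O_p(1)$.
The order three is minimal: no function of the data and the first two moments is consistent for all such models.
For realizable models, a second formula recovers the generalization error attained on the observed dataset, up to an asymptotically independent term $\chi^2_r/(2n)$.
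The integer $r$ counts the Gaussian directions of the limiting posterior; it is estimated consistently, and it can be zero.
\end{abstract}

\section{Introduction}

A statistical model is singular when its parameter is not identifiable or its Fisher information matrix degenerates.
Neural networks, mixtures and matrix factorizations are of this kind.
Their posteriors are in general not asymptotically normal, and the parameter dimension does not measure their complexity~\cite{WBook09,WBook18}.

Let $D_n=(X_1,\ldots,X_n)$ be independent observations from a true distribution $q(x)$.
Let $p(x|w)$ be a model with parameter $w\in\mathcal W\subset\R^d$ and prior $\varphi(w)$.
Put
\begin{align}
L(w)=-\int q(x)\log p(x|w)\,dx,\qquad L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w),
\end{align}
and let $w_0$ minimize $L$.
The posterior at inverse temperature $\beta$ is proportional to $e^{-n\beta L_n(w)}\varphi(w)$.
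We write $\Ew^\beta$ and $\mathbb V_w^\beta$ for its mean and variance, and drop $\beta$ for the ordinary posterior $\beta=1$.
A model is evaluated by its free energy and its generalization loss,
\begin{align}
F_n=-\log\int e^{-nL_n(w)}\varphi(w)\,dw,\qquad G_n=-\int q(x)\log\Ew[p(x|w)]\,dx .
\end{align}
Both are governed by the real log canonical threshold (RLCT) $\lambda$, which depends on the unknown $q$.
They are estimated by WBIC~\cite{WBIC} and WAIC~\cite{WAIC}, respectively:
\begin{align}
\hat F_n=\Ew^{1/\log n}[nL_n(w)],\qquad
\hat G_n=\frac1n\sum_{i=1}^n\Bigl(-\log\Ew[p(X_i|w)]+\mathbb V_w[\log p(X_i|w)]\Bigr).
\end{align}

The two criteria require different posteriors.
Hayashi, Kutsuna and Takamuku~\cite{HKT} asked whether one posterior can serve both purposes.
They expressed the mean of $n\hat G_n$ through the WBIC posterior, with error $O(\sqrt{\log n})$.
They also estimated the unobservable value $nL_n(w_0)$ with error $O_p(\sqrt{\log n})$, and proposed it as a reference level for detecting overfitting.
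Both estimates rest on Imai's estimator of $\lambda$~\cite{Imai}.
Like the estimators in~\cite{WBIC,TakioSuzuki}, it needs a temperature that diverges with $n$.
The singular BIC~\cite{DrtonPlummer} avoids tempering, but requires theoretical values of the RLCTs.

In applications, the posterior that has already been sampled is the ordinary one.
This study shows that the array of pointwise log-likelihoods stored for WAIC is enough.
There are three results.
\begin{enumerate}
\item A closed formula in the second and third central moments of this array converges to $\lambda$ (Theorem~\ref{thm_main}).
It also yields the multiplicity, whose estimation was left open in~\cite{Imai}.
It turns WAIC into an estimator of $F_n$ with error $O_p(1)$, compared with $O_p(\sqrt{\log n})$ for WBIC (Corollary~\ref{cor_F}).
\item In realizable models, a second formula recovers the random variables $n(G_n-L(w_0))$ and $nL_n(w_0)$, up to half a chi-square variable whose degrees of freedom are estimated consistently (Theorem~\ref{thm_G}).
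In particular, this sharpens the estimate of $nL_n(w_0)$ in~\cite{HKT} to the constant order, which is the order of overfitting.
\item Moments of order at most two cannot determine $\lambda$, even together with the data and any fixed number of moments of $nL_n(w)$ (Proposition~\ref{prop_lower}).
\end{enumerate}

Section~\ref{sec_slt} recalls the necessary parts of singular learning theory.
Section~\ref{sec_main} states the main theorems, and Section~\ref{sec_proof} proves them.
Section~\ref{sec_discuss} proves the lower bound and discusses the results.
Section~\ref{sec_conc} concludes.

\section{Singular Learning Theory and Estimators of the RLCT}
\label{sec_slt}

Write $\E_X$ for the expectation under $q$, and put
\begin{align}
f(x,w)=\log\frac{p(x|w_0)}{p(x|w)},\qquad K(w)=\E_X[f(X,w)].
\end{align}
The results quoted in this section hold under Assumption~\ref{asum_fc} below.

\begin{defi}[Real Log Canonical Threshold]
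The function $\zeta(s)=\int K(w)^s\varphi(w)\,dw$ extends meromorphically to $\mathbb C$, and its poles are negative rational numbers.
If $-\lambda$ is the largest pole and $m$ is its order, then $\lambda$ is the RLCT, or learning coefficient, and $m$ is its multiplicity.
\end{defi}

\begin{thm}[\cite{WAIC,WBIC,WBook18}]\label{thm_known}
We have $n\hat G_n=nL_n(w_0)+O_p(1)$, and
\begin{gather}
F_n=nL_n(w_0)+\lambda\log n-(m-1)\log\log n+O_p(1),\label{eq_F}\\
n\bigl(G_n-L(w_0)\bigr)+n\bigl(\hat G_n-L_n(w_0)\bigr)=2\lambda+o_p(1).\label{eq_sum}
\end{gather}
\end{thm}

\begin{rem}
We call $G_n-L(w_0)$ the realized generalization error.
WAIC estimates the mean of $G_n$, but by~\eqref{eq_sum} the difference $\hat G_n-L_n(w_0)$ fluctuates in the direction opposite to the realized error.
Equation~\eqref{eq_sum} does not provide an estimator of that error, because $\lambda$ and $L_n(w_0)$ are unknown.
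\end{rem}

\begin{prop}[Imai Estimator~\cite{Imai}]\label{prop_imai}
For $\beta=1/\log n$, we have $\beta^2\mathbb V_w^\beta[nL_n(w)]=\lambda+O_p(1/\sqrt{\log n})$.
\end{prop}

At $\beta=1$, this statistic is half the effective number of parameters of Gelman et al.~\cite{Gelman}.
Raftery et al.~\cite{Raftery} used it to approximate the free energy of regular models.
In singular models it is in general asymptotically biased; see~\cite[Section 3.4]{Imai}.

\section{Main Theorems}
\label{sec_main}

We use the conditions under which WAIC and WBIC were derived~\cite{WAIC,WBIC,HKT}.

\begin{asum}[Fundamental Conditions (FC)]\label{asum_fc}
\leavevmode
\begin{enumerate}
\item The set $\mathcal W$ is compact, has interior points, and is defined by finitely many analytic inequalities.
\item The prior is a nonnegative analytic function times a positive $C^\infty$ function.
\item The map $w\mapsto f(\cdot,w)$ is analytic near $\mathcal W$ with values in $L^6(q)$.
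\item There is $c_0>0$ such that $K(w)\ge c_0\E_X[f(X,w)^2]$ whenever $K(w)$ is sufficiently small.
\end{enumerate}
As usual, the set $\{K=0\}$ has prior mass zero, and each of its neighborhoods has positive prior mass.
\end{asum}

Given $D_n$, let $w^{(1)},\ldots,w^{(S)}$ be independent draws from the ordinary posterior, where $S=S_n\to\infty$.
Let $\Eh$ be the average over these draws.
The case $S=\infty$, meaning $\Eh=\Ew$, is allowed.
Orders in probability refer to the data and the draws jointly.
Define the centered pointwise losses and their sum by
\begin{align}
\hat y_i(w)=-\log p(X_i|w)+\Eh[\log p(X_i|w)],\qquad \hat e(w)=\sum_{i=1}^n\hat y_i(w),
\end{align}
and regard $\hat y$ as a vector in $\R^n$ with the Euclidean norm $|\cdot|$.

\begin{defi}[Third-Moment Estimator]
Put $\hat A=\Eh[(1-\hat e)\hat y\hat y^\top]$ and $\hat b=\Eh[(2\hat e^2-3\hat e)\hat y]$.
For $\tau>0$, define
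\begin{align}
\hat\lambda=\Eh[2\hat e^3-3\hat e^2]+\frac12\,\hat b^\top\hat A\,(\hat A^2+\tau^2I)^{-1}\hat b.\label{eq_est}
\end{align}
\end{defi}

The matrix $\hat A(\hat A^2+\tau^2I)^{-1}$ is a regularized inverse of $\hat A$.
The estimator depends only on the numbers $\log p(X_i|w^{(j)})$.
It uses no parameter values, gradients or prior densities.

\begin{thm}[Main Theorem]\label{thm_main}
Assume FC.
There is $\gamma>0$, determined by $(q,p,\varphi)$, with the following property.
Put $\epsilon_n=n^{-\gamma}$ if $m=1$, and $\epsilon_n=(\log n)^{-2}$ if $m\ge2$.
Then, for every deterministic sequence $\tau=\tau_n\in[1/n,1/2]$,
\begin{align}
\hat\lambda=\lambda-\frac{m-1}{\log n}
+O_p\!\left(\Bigl(\tau+\frac{\epsilon_n^2+S^{-1}}{\tau}\Bigr)\Bigl(\log\frac1\tau\Bigr)^{2d}\right).\label{eq_main}
\end{align}
\end{thm}

Realizability is not assumed.
One choice of $\tau$ works for all models, and it links WAIC to the free energy.

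\begin{cor}[Free Energy from the WAIC Posterior]\label{cor_F}
Assume FC and take $\tau=\max\{S^{-1/2},(\log n)^{-2}\}$.
\begin{enumerate}[(i)]
\item The estimator $\hat\lambda$ converges to $\lambda$ in probability, however slowly $S$ grows.
\item Suppose that $S\ge(\log n)^3$.
Let $\tilde\lambda$ be a fraction closest to $\hat\lambda$ among those with denominator at most $\sqrt{\log n}$.
Let $\tilde m$ be an integer closest to $1+(\tilde\lambda-\hat\lambda)\log n$.
Then $(\tilde\lambda,\tilde m)=(\lambda,m)$ with probability tending to one, and
\begin{align}
F_n=n\hat G_n+\hat\lambda\log n-(\tilde m-1)\log\log n+O_p(1).\label{eq_link}
\end{align}
\end{enumerate}
\end{cor}

The second theorem concerns the realized generalization error.
It needs one more condition, which holds for realizable models in the setting of~\cite[Chapter 6]{WBook09}.

\begin{asum}[Information Identity]\label{asum_info}
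The ratio $\E_X[f(X,w)^2]/K(w)$ tends to $2$ as $K(w)\downarrow0$.
\end{asum}

Put
\begin{align}
\hat C=\Eh[\hat y\hat y^\top],\qquad
\hat c=\Eh\Bigl[\Bigl(\hat e+\frac12|\hat y|^2\Bigr)\hat y\Bigr],\qquad
\kappa=\Bigl(\frac1{\sqrt S}+\frac1{\log n}\Bigr)^{1/2}.
\end{align}
The trace of $\hat C$ is the Monte Carlo value of the functional variance in WAIC.
Let $\hat P$ be the spectral projection of $\hat C$ for the interval $[1-\kappa,1+\kappa]$, and define
\begin{align}
\hat r=\operatorname{rank}\hat P,\qquad \hat v=(I-\hat C)^{-1}(I-\hat P)\hat c,
\end{align}
where the inverse is taken on the range of $I-\hat P$.

\begin{thm}[Realized Generalization Error]\label{thm_G}
Assume FC and Assumption~\ref{asum_info}, and take $\hat\lambda$ as in Corollary~\ref{cor_F}.
There is an integer $r\in[0,2\lambda]$, determined by $(q,p,\varphi)$, such that $\hat r=r$ with probability tending to one.
Moreover, there are random variables $\chi_n\ge0$ such that
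\begin{align}
n\bigl(G_n-L(w_0)\bigr)&=\tfrac12|\hat v|^2+\tfrac12\chi_n+o_p(1),\label{eq_G}\\
nL_n(w_0)&=n\hat G_n-2\hat\lambda+\tfrac12|\hat v|^2+\tfrac12\chi_n+o_p(1).\label{eq_L}
\end{align}
The pair $(|\hat v|^2,\chi_n)$ converges in law to a pair of independent variables, the second of which is $\chi^2_r$.
If $r=0$, then $\chi_n=0$.
\end{thm}

The integer $r$ is the dimension of the largest standard normal factor of the limiting posterior; see Section~\ref{sec_gauss}.

\section{Proof of the Main Theorems}
\label{sec_proof}

After resolution of singularities, the prior is almost homogeneous of degree $2\lambda$ in the radial variable $t=\sqrt{nK(w)}$.
Integration by parts in $t$ therefore gives identities between posterior moments.
They contain an unobservable empirical process, and we eliminate it by using quadratic test functions.

\subsection{Preliminaries}

We start from Watanabe's standard form, after splitting coordinate neighborhoods into orthants and applying a smooth partition of unity.

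\begin{thm}[{\cite[Chapter 6]{WBook09}, \cite[Theorem 1]{WBIC}}]\label{thm_std}
Under FC there are finitely many charts with the following properties.
Each chart consists of a cube $[0,\varrho]^d$, an analytic map $g$ from the cube to $\mathcal W$, multi-indices $k\ne0$ and $l$, a $C^\infty$ function $\phi\ge0$, and an $L^6(q)$-valued function $a(u)=a(\cdot,u)$ analytic near the cube, such that
\begin{align}
K(g(u))=u^{2k},\qquad f(x,g(u))=u^ka(x,u).
\end{align}
The prior is the sum of the images of the measures $u^l\phi(u)\,du$ and of a finite measure carried by $\{K\ge\varepsilon\}$, for some $\varepsilon>0$.
The RLCT is the minimum of the ratios $(l_j+1)/(2k_j)$, and $m$ is the largest number of indices attaining it in one chart.
\end{thm}

In a chart where the set $\mathcal I$ of indices attaining $\lambda$ has $m$ elements, put
\begin{align}
\sigma(du)=\phi(u)\prod_{j\in\mathcal I}\frac{\delta_0(du_j)}{2k_j}\prod_{j\notin\mathcal I}u_j^{l_j-2\lambda k_j}\,du_j .
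\end{align}
Put $\sigma=0$ in the other charts.
Then $\sigma$ is a finite measure on the disjoint union of the cubes.
Its support $\mathcal U$ is compact, and $u^k=0$ on $\mathcal U$.
For $\xi\in C(\mathcal U)$, the renormalized posterior is
\begin{align}
\langle Q\rangle_\xi=
\frac{\int\!\int_0^\infty Q(t,u)\,t^{2\lambda-1}e^{-t^2+t\xi(u)}\,dt\,\sigma(du)}
{\int\!\int_0^\infty t^{2\lambda-1}e^{-t^2+t\xi(u)}\,dt\,\sigma(du)}.
\end{align}
Watanabe's variable $t$ is our $t^2$.
Write $\D=t\,\partial/\partial t$.
If $Q$ is polynomial in $t$ with bounded coefficients, integration by parts gives
\begin{align}
\bigl\langle\D Q+(2\lambda-2t^2+t\xi)Q\bigr\rangle_\xi=0.\label{eq_exact}
\end{align}

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(q)$.
For $\psi\in L^2(q)$, put
\begin{align}
\mathbb G_n\psi=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\E_X[\psi]-\psi(X_i)\bigr),\qquad
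\iota_n\psi=\frac1{\sqrt n}\bigl(\psi(X_1),\ldots,\psi(X_n)\bigr)^\top .
\end{align}
Both have second moment at most $\|\psi\|^2$.
Set $\xi_n(u)=\mathbb G_na(u)$ and $a_n(u)=\iota_na(u)$.
Define the following functions of $w$:
\begin{align}
t=\sqrt{nK(w)},\qquad h=\bigl(f(X_i,w)\bigr)_{i=1}^n,\qquad H=nL_n(w)-nL_n(w_0),\qquad z=t^2-H.
\end{align}
The posterior is proportional to $e^{-H}\varphi$.
In a chart,
\begin{align}
t=\sqrt n\,u^k,\qquad h=t\,a_n(u),\qquad z=t\,\xi_n(u).\label{eq_chart}
\end{align}

The first lemma shows that $z$ is nearly a linear function of $h$, with a coefficient vector of moderate size.
This needs proof because the functions $a(u)$ may span an infinite-dimensional space.

\begin{lem}\label{lem_emp}
The following hold, with suprema taken over all the cubes.
\begin{enumerate}[(i)]
\item The functions $\xi_n$ and $a_n$, and their derivatives of any fixed order, are uniformly $O_p(1)$. Also,
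$\sup_{u,u'}|a_n(u)^\top a_n(u')-(a(u),a(u'))|=O_p(n^{-1/2})$.
\item For each integer $J\ge1$, there is a random $\psi_J\in L^2(q)$ with
$\E\sup_u|\xi_n(u)-(\psi_J,a(u))|=O(2^{-J})$, uniformly in $n$.
\item If $1\le J=O(\log n)$, there is a random $\eta\in\R^n$ with $|\eta|=O_p(J^d)$ and
$\sup_u|\xi_n(u)-\eta^\top a_n(u)|=O_p(2^{-J}+n^{-1/4})$.
\end{enumerate}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_emp}}]
Cover the cubes by finitely many boxes $|u-u_0|_\infty\le\varsigma$ on which
\begin{align}
a(u)=\sum_\alpha a_\alpha(u-u_0)^\alpha,\qquad \sum_\alpha\|a_\alpha\|_{L^6(q)}(2\varsigma)^{|\alpha|}<\infty.\label{eq_taylor}
\end{align}
For (i), bound the expected suprema term by term.
Here $\E|\mathbb G_na_\alpha|$ and $\E|\iota_na_\alpha|$ are at most $\|a_\alpha\|$, and
$\E|\mathbb G_n(a_\alpha a_{\alpha'})|\le\|a_\alpha\|_{L^4(q)}\|a_{\alpha'}\|_{L^4(q)}$.

Next, take the span of the coefficients $a_\alpha$ with $|\alpha|\le J$ from all boxes.
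Let $\omega_1,\ldots,\omega_N$ be an orthonormal basis of it, so that $N=O(J^d)$, and let $\Pi_J$ be the orthogonal projection onto it.
Put $\psi_J=\sum_j(\mathbb G_n\omega_j)\omega_j$.
Then
\begin{align}
\xi_n(u)-(\psi_J,a(u))=\sum_{|\alpha|>J}(u-u_0)^\alpha\,\mathbb G_n(a_\alpha-\Pi_Ja_\alpha),
\end{align}
and (ii) follows from~\eqref{eq_taylor}.

For (iii), put $\eta=\iota_n\psi_J$.
The Cauchy--Schwarz inequality gives $\E|\eta|\le N$.
Moreover,
\begin{align}
\eta^\top a_n(u)-(\psi_J,a(u))=\sum_{j=1}^N(\mathbb G_n\omega_j)\Delta_j(u),\label{eq_Delta}
\end{align}
where $\Delta_j(u)$ is the sample mean of $\omega_ja(u)$ minus its expectation.
By H\"older's inequality, $\|\omega_ja_\alpha\|_{L^{3/2}(q)}\le\|a_\alpha\|_{L^6(q)}$.
Independent centered variables satisfy $\E|\sum_iV_i|^{3/2}\le2\sum_i\E|V_i|^{3/2}$~\cite{BahrEsseen}.
Applying this term by term gives $\E\sup_u|\Delta_j(u)|=O(n^{-1/3})$, uniformly in $j$ and $J$.
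Hence~\eqref{eq_Delta} is uniformly $O_p(N^2n^{-1/3})=O_p(n^{-1/4})$.
\end{proof}

By a \emph{test polynomial} we mean a polynomial $Q$ of fixed degree in $(t,z,h)$ with values in a Euclidean space, whose coefficients are multilinear maps of norm $O_p(1)$.
The coefficients may depend on $D_n$, and the dimension of the space may depend on $n$.
Matrices carry the Frobenius norm.
Let $\D$ multiply the homogeneous part of $Q$ of degree $j$ by $j$.
Substituting $h=ta_n(u)$ and $z=t\xi_n(u)$ turns $Q$ into a function of independent variables $(t,u)$, and the two meanings of $\D$ then agree.
In particular, $\D H=2H+z$.

\begin{lem}\label{lem_radial}
Put $\lambda_n=\lambda-(m-1)/\log n$.
There is $\gamma\in(0,1/4]$ such that, with $\epsilon_n$ as in Theorem~\ref{thm_main}, every test polynomial satisfies
\begin{gather}
\Ew[Q]=\langle Q\rangle_{\xi_n}+O_p(1/\log n)=O_p(1),\label{eq_lead}\\
\Ew\bigl[\D Q+(2\lambda_n-2H-z)Q\bigr]=O_p(\epsilon_n).\label{eq_radial}
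\end{gather}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_radial}}]
The argument for Lemma~\ref{lem_emp}(i), applied to $f$, shows that $t$, $z$ and $|h|$ are $O_p(\sqrt n)$ uniformly on $\mathcal W$.
Thus the part of the prior carried by $\{K\ge\varepsilon\}$ contributes $O_p(e^{-n\varepsilon/2})$ to every integral below, and we discard it.

In a chart, put $\Phi(t,u)=Q(t,u)e^{-t^2+t\xi_n(u)}$.
By Lemma~\ref{lem_emp}(i), each fixed derivative $\partial_u^\alpha\D^j\Phi$ is bounded in norm by $O_p(1)e^{-t^2/2}$.
The Mellin transform
\begin{align}
\tilde\Phi(s,u)=2\int_0^\infty t^{2s-1}\Phi(t,u)\,dt
\end{align}
is holomorphic for $\Re s>0$, and the transform of $\D\Phi$ is $-2s\tilde\Phi$.
Therefore $\tilde\Phi$ and its $u$-derivatives of order at most $d$ are $O_p(1)|s|^{-3}$, uniformly for $\lambda/2\le\Re s\le\lambda+1$.
Mellin inversion and Fubini's theorem give
\begin{align}
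\int Qe^{-H}\varphi\,dw=\frac1{2\pi i}\int_{\Re s=\lambda/2}n^{-s}M(s)\,ds,\qquad
M(s)=\sum_{\rm charts}\int u^{l-2sk}\tilde\Phi(s,u)\phi(u)\,du.\label{eq_mellin}
\end{align}

Choose $\gamma\le1/4$ so that $2\gamma k_j<1$ for all $j$, and so that no ratio $(l_j+1)/(2k_j)$ lies in $(\lambda,\lambda+\gamma]$.
In each variable with $k_j\neq0$, apply
\begin{align}
\int_0^\varrho x^{\pi_j-1}\psi(x)\,dx=\frac1{\pi_j}\Bigl\{\varrho^{\pi_j}\psi(\varrho)-\int_0^\varrho x^{\pi_j}\psi'(x)\,dx\Bigr\},\qquad \pi_j=l_j+1-2sk_j.
\end{align}
The expression in braces is holomorphic for $\Re\pi_j>-1$, and equals $\psi(0)$ at $\pi_j=0$.
Hence $M$ continues to the strip $\lambda/2\le\Re s\le\lambda+\gamma$ with no pole other than $\lambda$.
It is $O_p(1)|s|^{-3}$ outside a fixed neighborhood of $\lambda$.
Its principal part is $\sum_{j=1}^mM_j(\lambda-s)^{-j}$, where
\begin{align}
M_j=O_p(1),\qquad M_m=\int\tilde\Phi(\lambda,u)\,\sigma(du).
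\end{align}
The same computation with $1$ in place of $\tilde\Phi$ identifies the mass of $\sigma$ with the leading Laurent coefficient of $\zeta$, so $\sigma\neq0$.

Moving the contour to $\Re s=\lambda+\gamma$ gives
\begin{align}
n^\lambda\int Qe^{-H}\varphi\,dw=\sum_{j=1}^mM_j\frac{(\log n)^{j-1}}{(j-1)!}+O_p(n^{-\gamma}).\label{eq_expand}
\end{align}
For $Q=1$, we have $M_m>0$ and $1/M_m=O_p(1)$, because $\sup|\xi_n|=O_p(1)$.
Dividing by this case proves~\eqref{eq_lead}.

The integrand for~\eqref{eq_radial} is $\D\Phi+2\lambda_n\Phi$.
For it, $M(s)$ is replaced by $2(\lambda_n-s)M(s)$, and the right side of~\eqref{eq_expand} becomes
\begin{align}
2\sum_{j=1}^m(j-m)M_j\frac{(\log n)^{j-2}}{(j-1)!}+O_p(n^{-\gamma}).
\end{align}
The term $j=m$ vanishes.
The sum is thus zero for $m=1$, and $O_p((\log n)^{m-3})$ for $m\ge2$.
Dividing by~\eqref{eq_expand} with $Q=1$ proves~\eqref{eq_radial}.
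\end{proof}

Finally, independence of the draws gives
\begin{align}
\E\bigl[\,|\Eh[Q]-\Ew[Q]|^2\bigm|D_n\bigr]\le\frac1S\,\Ew[|Q|^2]=O_p(1/S).\label{eq_mc}
\end{align}
The quantities $\hat A$, $\hat b$, $\hat C$, $\hat c$ and $\Eh[\hat e^j]$ are fixed polynomials in the uncentered sample moments of $(H,h)$.
By~\eqref{eq_mc}, each differs from its exact posterior counterpart by $O_p(S^{-1/2})$ in norm, with no factor depending on the dimension $n$.

\subsection{Proof of the Main Theorem}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_main}}]
Put $e=H-\Ew[H]$, $y=h-\Ew[h]$ and $\bar z=z-\Ew[z]$.
The exact counterparts of $\hat A$ and $\hat b$ are $A=\Ew[(1-e)yy^\top]$ and $b=\Ew[(2e^2-3e)y]$.
Write $\simeq$ for equality up to $O_p(\epsilon_n)$.

Taking $Q=1$ in~\eqref{eq_radial} gives $\Ew[2H+z]\simeq2\lambda_n$.
Hence every test polynomial satisfies
\begin{align}
\Ew[\D Q]\simeq\Ew[(2e+\bar z)Q].
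\end{align}
We have $\D e=2e+\bar z+\Ew[2H+z]$ and $\D y=y+\Ew[h]$.
The choices $Q=e$, $Q=e^2$ and $Q=ey$ therefore give
\begin{align}
2\lambda_n&\simeq\Ew[2e^2+e\bar z],\label{eq_i1}\\
2\,\Ew[2e^2+e\bar z]&\simeq\Ew[2e^3+e^2\bar z],\label{eq_i2}\\
\Ew[(3e+\bar z)y]&\simeq\Ew[(2e^2+e\bar z)y].\label{eq_i3}
\end{align}
By~\eqref{eq_i1}, the left side of~\eqref{eq_i2} can be replaced by $4\lambda_n$.
Subtract $3/2$ times~\eqref{eq_i1} from the result, and rearrange~\eqref{eq_i3}.
We obtain
\begin{align}
\lambda_n\simeq\Ew[2e^3-3e^2]+\tfrac12\Ew[(2e^2-3e)\bar z],\qquad
b\simeq\Ew[(1-e)y\bar z].\label{eq_two}
\end{align}

Take $J=\lceil\log_2(1/\tau)\rceil$, and let $\eta$ be given by Lemma~\ref{lem_emp}(iii).
By~\eqref{eq_chart} and $\Ew[t^2]=O_p(1)$, the posterior $L^2$ norm of $\bar z-\eta^\top y$ is $O_p(\tau+\epsilon_n)$.
The discarded part of the prior again contributes an exponentially small amount.
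The Cauchy--Schwarz inequality and~\eqref{eq_lead} turn~\eqref{eq_two} into
\begin{align}
\lambda_n=\Ew[2e^3-3e^2]+\tfrac12b^\top\eta+O_p(\tau+\epsilon_n),\qquad
b=A\eta+O_p(\tau+\epsilon_n).
\end{align}
Put $\delta=\epsilon_n+S^{-1/2}$ and $\rho=\hat b-\hat A\eta$.
By~\eqref{eq_mc} and $|\eta|=O_p(J^d)$,
\begin{align}
\lambda_n=\Eh[2\hat e^3-3\hat e^2]+\tfrac12\hat b^\top\eta+O_p\bigl(J^d(\tau+\delta)\bigr),\qquad
|\rho|=O_p\bigl(J^d(\tau+\delta)\bigr).\label{eq_sample}
\end{align}

The equation $\hat A\eta\approx\hat b$ need not determine $\eta$.
It does determine $\hat b^\top\eta$, because $\hat A$ is symmetric.
Indeed, put $T=\hat A(\hat A^2+\tau^2I)^{-1}$.
The spectral theorem gives the operator norm bounds
\begin{align}
\|\hat AT\hat A-\hat A\|\le\frac\tau2,\qquad\|2T\hat A-I\|\le1,\qquad\|T\|\le\frac1{2\tau}.
\end{align}
Substituting $\hat b=\hat A\eta+\rho$, we find
\begin{align}
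|\hat b^\top T\hat b-\hat b^\top\eta|
&=\bigl|\eta^\top(\hat AT\hat A-\hat A)\eta+\rho^\top(2T\hat A-I)\eta+\rho^\top T\rho\bigr|\notag\\
&\le\tau|\eta|^2+|\rho|^2/\tau=O_p\bigl(J^{2d}(\tau+\delta^2/\tau)\bigr).
\end{align}
Together with~\eqref{eq_sample} and $\delta\le\tau+\delta^2/\tau$, this proves~\eqref{eq_main}.
\end{proof}

\begin{proof}[{\rm Proof of Corollary~\ref{cor_F}}]
For this choice of $\tau$, the remainder in~\eqref{eq_main} is $O_p(\tau(\log(1/\tau))^{2d})$.
This proves (i).
If $S\ge(\log n)^3$, then $\tau\le(\log n)^{-3/2}$, so that
\begin{align}
\hat\lambda=\lambda-\frac{m-1}{\log n}+o_p\Bigl(\frac1{\log n}\Bigr).\label{eq_fine}
\end{align}
Let $N$ be the denominator of $\lambda$.
Any other fraction with denominator at most $\sqrt{\log n}$ is at distance at least $1/(N\sqrt{\log n})$ from $\lambda$.
Hence $\tilde\lambda=\lambda$, and then $\tilde m=m$, with probability tending to one.
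Equation~\eqref{eq_link} follows from~\eqref{eq_fine} and Theorem~\ref{thm_known}.
\end{proof}

\subsection{Gaussian Directions of the Limiting Posterior}
\label{sec_gauss}

In this subsection and the next, Assumption~\ref{asum_info} is in force.
By continuity, it implies $\|a(u)\|^2=2$ on $\mathcal U$.
Let $\mathcal H$ be the closed span of $\{a(u):u\in\mathcal U\}$ in $L^2(q)$.
Put
\begin{align}
Y=t\,a(u),\qquad\mu(\xi)=\langle Y\rangle_\xi,\qquad
\Sigma(\xi)=\bigl\langle(Y-\mu(\xi))\otimes(Y-\mu(\xi))\bigr\rangle_\xi .
\end{align}
The operator $\Sigma(\xi)$ is nonnegative and of trace class.
The unnormalized integrals that define $\mu$ and $\Sigma$ are entire in $\xi$, in the Hilbert and trace norms respectively.
Thus $\mu$ and $\Sigma$ are real analytic on $C(\mathcal U)$, and they extend holomorphically wherever the normalizer is nonzero.

We identify $\theta\in\mathcal H$ with the function $u\mapsto(\theta,a(u))$, and denote the closure of $\mathcal H$ in $C(\mathcal U)$ by $\mathcal B$.
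By Lemma~\ref{lem_emp}(ii), $\xi_n\in\mathcal B$ almost surely.
We use the following known facts.

\begin{thm}[\cite{WBook09,WBook18}]\label{thm_limit}
The process $\xi_n$ converges in law in $C(\mathcal U)$ to the centered Gaussian process $\xi_\infty$ with covariance $(a(u),a(u'))$.
Moreover,
\begin{align}
n\bigl(G_n-L(w_0)\bigr)=\lambda+\tfrac12\langle t\xi_n\rangle_{\xi_n}-\tfrac12\tr\Sigma(\xi_n)+o_p(1).
\end{align}
\end{thm}

Equation~\eqref{eq_exact} with $Q=1$ reads $\langle\|Y\|^2\rangle_\xi=2\lambda+\langle t\xi\rangle_\xi$.
Consequently,
\begin{gather}
n\bigl(G_n-L(w_0)\bigr)=\tfrac12\|\mu(\xi_n)\|^2+o_p(1),\label{eq_Gmu}\\
\tr\Sigma(\theta)=2\lambda+\bigl(\theta-\mu(\theta),\mu(\theta)\bigr)\qquad(\theta\in\mathcal H).\label{eq_trace}
\end{gather}
On $\mathcal H$, the function $\Psi(\theta)=\log\langle e^{(\theta,Y)}\rangle_0$ has gradient $\mu$ and Hessian $\Sigma$.
Define
\begin{align}
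R(\xi)=I-\Sigma(\xi),\qquad\mathcal G=\bigcap_{\theta\in\mathcal H}\ker R(\theta),\qquad r=\dim\mathcal G,
\end{align}
and let $\Pi$ be the orthogonal projection onto $\mathcal G$.
By~\eqref{eq_trace}, $r\le\tr\Sigma(0)\le2\lambda$.
By continuity, $\mathcal G\subset\ker R(\xi)$ for every $\xi\in\mathcal B$.

The difficulty is that $\Sigma(\xi)$ might always have a further eigenvalue equal to one, with an eigenvector that moves with $\xi$.
The next lemma excludes this.

\begin{lem}\label{lem_rigid}
\leavevmode
\begin{enumerate}[(i)]
\item Under $\langle\cdot\rangle_0$, the vector $\Pi Y$ is standard normal on $\mathcal G$ and independent of $(I-\Pi)Y$.
\item There is $\theta\in\mathcal H$ with $\ker R(\theta)=\mathcal G$.
\item Almost surely, $\ker R(\xi_\infty)=\mathcal G$.
\end{enumerate}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_rigid}}]
Suppose that $\theta,\eta\in\mathcal H$ satisfy
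\begin{align}
\mu(\theta+s\eta)=\mu(\theta)+s\eta\qquad\text{for all }s\in\R.\label{eq_line}
\end{align}
By~\eqref{eq_trace}, $\tr\Sigma(\theta+s\eta)$ is affine in $s$, with slope $(\theta-\mu(\theta),\eta)$.
Since it is nonnegative,
\begin{align}
(\mu(\theta),\eta)=(\theta,\eta),\qquad\tr\Sigma(\theta+s\eta)=\tr\Sigma(\theta).\label{eq_const}
\end{align}

(i) For $\eta\in\mathcal G$, equation~\eqref{eq_line} holds at every $\theta$.
Thus $\Pi\mu(\theta)=\Pi\theta$, and
\begin{align}
\Psi(\theta)=\tfrac12\|\Pi\theta\|^2+\Psi((I-\Pi)\theta).\label{eq_split}
\end{align}
This factorization of the moment generating function proves (i).

(ii) Let $\Omega$ be the set of $\theta\in\mathcal H$ at which $\dim\ker R(\theta)$ is minimal.
Since $\Sigma(\theta)$ is compact, the nonzero spectrum of $R(\theta)$ is separated from zero.
The Riesz projection for a small circle around zero has locally constant rank, and its range contains the kernel.
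By minimality, $\Omega$ is open and the orthogonal projection $P(\theta)$ onto $\ker R(\theta)$ is smooth on $\Omega$.
We prove that $P$ is locally constant.
Analyticity along lines then gives $\ker R(\theta)=\mathcal G$ for $\theta\in\Omega$.

Let $\partial_\omega$ denote the derivative in the direction $\omega$.
From $P^2=P$ we get $P(\partial_\omega P)P=0$ and $\partial_\omega P=(\partial_\omega P)P+((\partial_\omega P)P)^*$.
Thus $(\partial_\omega P)P$ takes values in $(\ker R)^\perp$, and it vanishes only if $\partial_\omega P=0$.
From $RP=0$ we get
\begin{align}
(\partial_\omega R)P+R\,\partial_\omega P=0.\label{eq_dRP}
\end{align}

\emph{Step 1: the kernel is constant along its own directions.}
Multiplying~\eqref{eq_dRP} by $P$ gives $P(\partial_\omega R)P=0$ for all $\omega$.
The trilinear form $(\omega',(\partial_\omega R)\omega'')$ is symmetric, being minus the third derivative of $\Psi$.
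Hence $(\partial_\eta R)P=0$ for $\eta\in\ker R$, and~\eqref{eq_dRP} yields $\partial_\eta P=0$.
It follows that $P$ is constant along the integral curves of any vector field $\theta\mapsto P(\theta)\eta$, so these curves are line segments.
For $\theta\in\Omega$ and $\eta\in\ker R(\theta)$, we therefore have
\begin{align}
R(\theta+s\eta)P(\theta)=0\label{eq_kerline}
\end{align}
for small $s$, and by analyticity for all real $s$.
In particular,~\eqref{eq_line} and~\eqref{eq_const} hold.

\emph{Step 2: an equation along the line.}
Fix $\theta_0\in\Omega$, put $\mathcal N=\ker R(\theta_0)$, and let $\eta\in\mathcal N$.
By~\eqref{eq_kerline}, $R(\theta_0+s\eta)$ preserves $\mathcal N^\perp$.
Let $R_s$ be its restriction to $\mathcal N^\perp$; then $R_0$ is invertible.
Define $B$ on $\mathcal N^\perp$ by $B\omega=(\partial_\omega P)(\theta_0)\eta$.
By~\eqref{eq_dRP} and symmetry, $R_0B=\partial_\eta\Sigma(\theta_0)$ on $\mathcal N^\perp$, so $B$ is of trace class.

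By Step 1, the map $\Theta(\theta)=\theta-\mu(\theta)$ satisfies $\Theta(\theta+sP(\theta)\eta)=\Theta(\theta)$ for all $\theta\in\Omega$ and $s\in\R$.
Its derivative is $R$.
Differentiating at $\theta_0$ in directions from $\mathcal N^\perp$ gives
\begin{align}
R_s(I+sB)=R_0.\label{eq_riccati}
\end{align}

\emph{Step 3: $B=0$.}
By~\eqref{eq_line}, $\Psi(\theta_0+s\eta)$ is a polynomial in $s$.
The normalizer $\langle e^{(\theta_0,Y)+s(\eta,Y)}\rangle_0$ is its exponential, and so has no complex zeros.
Hence $R_s$ is entire in $s$, and~\eqref{eq_riccati} holds on the complexified space for all $s\in\mathbb C$.
Thus $I+sB$ is always injective, and $B$ has no nonzero eigenvalue.

The Fredholm determinant is multiplicative, and $\det(I+sB)$ is the product of $1+sx$ over the eigenvalues $x$ of $B$~\cite[Chapter 3]{Simon}.
Therefore $\det R_s=\det R_0\ne0$.
For real $s$, the eigenvalues of $R_s$ have the form $1-x_j$, where $x_j\ge0$ and $\sum_jx_j\le\tr\Sigma(\theta_0)$ by~\eqref{eq_const}.
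Each of them satisfies
\begin{align}
|1-x_j|\ge|\det R_0|\,e^{-\tr\Sigma(\theta_0)}.
\end{align}
So the self-adjoint operator $R_s^{-1}=(I+sB)R_0^{-1}$ is bounded uniformly in $s\in\R$, which forces $B=0$.
Since $\eta\in\mathcal N$ was arbitrary, $\partial_\omega P(\theta_0)=0$ for $\omega\in\mathcal N^\perp$.
Step 1 covers $\omega\in\mathcal N$, and (ii) follows.

(iii) Choose an orthonormal basis $(\omega_j)$ of $\mathcal H$ whose first $r$ elements span $\mathcal G$.
By the It\^o--Nisio theorem~\cite{ItoNisio}, we may write
\begin{align}
\xi_\infty=\sum_jg_j\omega_j,\label{eq_series}
\end{align}
where the $g_j$ are independent standard normal variables and the series converges almost surely in $C(\mathcal U)$.
Let $\Delta(\xi)$ be the determinant of $R(\xi)$ on $\mathcal G^\perp$.
It is real analytic on $\mathcal B$.
By (ii) and continuity, $\Delta$ has no zero in some ball of radius $\varepsilon'>0$ centered at a finite linear combination of the $\omega_j$.

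Take $J$ so large that this combination involves only $\omega_1,\ldots,\omega_J$, and condition on the tail $\sum_{j>J}g_j\omega_j$.
If the tail has supremum norm less than $\varepsilon'$, then $\Delta(\xi_\infty)$ is a nonzero analytic function of $(g_1,\ldots,g_J)$.
Its zero set then has Lebesgue measure zero.
Thus the probability of $\Delta(\xi_\infty)=0$ is at most the probability that the tail has norm at least $\varepsilon'$.
This tends to zero as $J$ increases.
\end{proof}

\subsection{Proof of the Equation for the Generalization Error}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_G}}]
Write $\langle\cdot\rangle$ for $\langle\cdot\rangle_{\xi_n}$, and put
\begin{align}
\mu_\circ=\langle h\rangle,\quad y_\circ=h-\mu_\circ,\quad C_\circ=\langle y_\circ y_\circ^\top\rangle,\quad
c_\circ=\bigl\langle(H+\tfrac12|y_\circ|^2)y_\circ\bigr\rangle .
\end{align}
By~\eqref{eq_lead} and~\eqref{eq_mc}, both $\hat C-C_\circ$ and $\hat c-c_\circ$ are $O_p(\kappa^2)$.

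\emph{A linear equation for $\mu_\circ$.}
Equation~\eqref{eq_exact} with $Q=y_\circ$ gives $\mu_\circ=\langle(H+t^2)y_\circ\rangle$.
By Lemma~\ref{lem_emp}(i), $|h|^2=t^2(2+O_p(n^{-1/2}))$ uniformly on $\mathcal U$.
Expanding $|h|^2=|y_\circ+\mu_\circ|^2$, we obtain $(I-C_\circ)\mu_\circ=c_\circ+O_p(n^{-1/2})$.
Hence $\hat c=(I-\hat C)\mu_\circ+O_p(\kappa^2)$.
The inverse in the definition of $\hat v$ has norm at most $1/\kappa$, so
\begin{align}
\hat v=(I-\hat P)\mu_\circ+O_p(\kappa).\label{eq_v}
\end{align}

\emph{The rank of $\hat P$.}
On the $L^2$ space of $\langle\cdot\rangle$, define
$U_n\psi=\langle\psi y_\circ\rangle\in\R^n$ and $U\psi=\langle\psi(Y-\mu(\xi_n))\rangle\in\mathcal H$.
Then $C_\circ=U_nU_n^*$ and $\Sigma(\xi_n)=UU^*$.
By Lemma~\ref{lem_emp}(i),
\begin{align}
h(t,u)^\top h(t',u')=\bigl(Y(t,u),Y(t',u')\bigr)+tt'O_p(n^{-1/2})
\end{align}
uniformly.
Consequently, each of
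\begin{align}
U_n^*U_n-U^*U,\qquad U_n^*\mu_\circ-U^*\mu(\xi_n),\qquad|\mu_\circ|^2-\|\mu(\xi_n)\|^2\label{eq_gram}
\end{align}
is $O_p(n^{-1/2})$ in norm.
The operators $UU^*$ and $U^*U$ have the same nonzero eigenvalues, and likewise for $U_n$.
By Weyl's inequality, the ordered eigenvalues of $\hat C$ and $\Sigma(\xi_n)$, padded with zeros, differ uniformly by $O_p(\kappa^2)$.

The operator $\Sigma(\xi_n)$ is the identity on $\mathcal G$.
By Theorem~\ref{thm_limit} and Lemma~\ref{lem_rigid}(iii), the distance from $1$ to its remaining eigenvalues converges in law to a strictly positive variable.
Since $\kappa\to0$, it follows that $\hat r=r$ with probability tending to one.

\emph{The range of $\hat P$.}
For $j\le r$, put $x_j=U_nU^*\omega_j$, with $\omega_j$ as in~\eqref{eq_series}.
Since $UU^*\omega_j=\omega_j$, the bounds on~\eqref{eq_gram} give
\begin{align}
x_i^\top x_j=\delta_{ij}+o_p(1),\qquad(I-\hat C)x_j=O_p(\kappa^2),\qquad x_j^\top\mu_\circ=(\omega_j,\mu(\xi_n))+o_p(1).
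\end{align}
The second relation implies $(I-\hat P)x_j=O_p(\kappa)$.
As $\hat P$ has rank $r$ with probability tending to one, we get $\hat P=\sum_{j\le r}x_jx_j^\top+o_p(1)$ in operator norm.
Thus $|\hat P\mu_\circ|^2=\|\Pi\mu(\xi_n)\|^2+o_p(1)$, and~\eqref{eq_v} gives
\begin{align}
|\hat v|^2=\|(I-\Pi)\mu(\xi_n)\|^2+o_p(1).
\end{align}

\emph{Conclusion.}
Put $\chi_n=\|\Pi\mu(\xi_n)\|^2$.
Then~\eqref{eq_G} follows from~\eqref{eq_Gmu}, and~\eqref{eq_L} follows from~\eqref{eq_sum} and Corollary~\ref{cor_F}(i).
By~\eqref{eq_split},~\eqref{eq_series} and continuity,
\begin{align}
\Pi\mu(\xi_\infty)=\sum_{j\le r}g_j\omega_j,\qquad(I-\Pi)\mu(\xi_\infty)=\mu\Bigl(\sum_{j>r}g_j\omega_j\Bigr).
\end{align}
These vectors are independent, and the squared norm of the first is $\chi^2_r$.
The continuous mapping theorem completes the proof.
\end{proof}

\section{Discussion}
\label{sec_discuss}

We consider the order of the moments, the relation to earlier work, and the scope of the results.

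\subsection{Necessity of the Third Moments}

The variance term of WAIC and the Imai estimator are both functions of the posterior covariance matrix of the pointwise log-likelihoods.
The following proposition shows that, at $\beta=1$, no use of this matrix can replace the mixed third moments in~\eqref{eq_est}.

\begin{prop}\label{prop_lower}
Fix $J\ge2$.
Let $\mathcal S_n$ consist of the data, the posterior mean vector and covariance matrix of $(\log p(X_i|w))_{i=1}^n$, and the first $J$ posterior moments of $nL_n(w)$, all computed exactly at $\beta=1$.
There are no measurable functions $\Lambda_n$ such that $\Lambda_n(\mathcal S_n)\to\lambda$ in probability for every triple $(q,p,\varphi)$ satisfying FC.
\end{prop}

\begin{proof}[{\rm Proof of Proposition~\ref{prop_lower}}]
We construct two families of triples with different RLCTs, and show that the laws of $\mathcal S_n$ averaged over the two families overlap.

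\emph{The models.}
The sample space is $\{-1,0,1\}$, with $q(\pm1)=(1\pm\theta)/2$ and $|\theta|\le1/2$.
For $w=(s,v)\in[-1,1]\times[1,2]$ and constants $\alpha_{\pm1}\in[5,6]$, put
\begin{align}
-\log p(x|w)=\alpha_x+s^{2k}-(x-\theta)s^kv\qquad(x=\pm1),
\end{align}
and give the remaining mass to $x=0$.
The prior is proportional to $s^l\rho(v)$.
Here $k\ge2$ and $l\ge0$ are even, and $\rho$ is positive and analytic.
Then $K(w)=s^{2k}$ and $\E_X[f^2]\le5K$, so FC holds.
The possible values $\lambda=(l+1)/(2k)$ are dense in $(0,\infty)$.

Let $\bar X$ be the sample mean, and put $\xi=\sqrt n(\bar X-\theta)$, $t=\sqrt n\,s^k$ and $Y=tv$.
Then $H=t^2-\xi Y$, and
\begin{align}
-\log p(x|w)=\alpha_x+H/n-(x-\bar X)Y/\sqrt n\qquad(x=\pm1).\label{eq_toy}
\end{align}
The posterior density of $(t,v)$ is proportional to $t^{2\lambda-1}\rho(v)e^{-H}$ on $[0,\sqrt n]\times[1,2]$.
By~\eqref{eq_toy}, $\mathcal S_n$ is a function, the same for all these models, of $D_n$, the two means $\bar\ell_{\pm1}=\Ew[-\log p(\pm1|w)]$, and
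\begin{align}
\mathcal M=\bigl(\mathbb V_w[Y],\ \Ew[eY],\ \Ew[e^2],\ldots,\Ew[e^J]\bigr)\in\R^{J+1},
\end{align}
where $e=H-\Ew[H]$.

\emph{The vector $\mathcal M$ fills an open set.}
First let $t$ range over $[0,\infty)$, and fix a possible value $\lambda=\lambda_1$.
Put
\begin{align}
\phi_j(v)=\int_0^\infty(t^2-tv)^je^{-t^2+tv}t^{2\lambda-1}\,dt
=\sum_{i=0}^\infty\frac{\Gamma(\lambda+i/2)}{2\,i!}\,v^i\prod_{j'=0}^{j-1}\Bigl(\lambda-\frac i2+j'\Bigr).
\end{align}
The series is obtained by applying $(-\partial_\beta)^j$ at $\beta=1$ to the power series in $v$ of $\int_0^\infty e^{-\beta(t^2-tv)}t^{2\lambda-1}dt$.
The product is a polynomial in $i$ of degree exactly $j$.
Hence the entire functions $\phi_0,\ldots,\phi_J$ are linearly independent on $[1,2]$.

Choose $\rho_1,\ldots,\rho_J$ in their span with $\int_1^2\rho_i\phi_j\,dv=\delta_{ij}$ for $0\le j\le J$.
Take $\rho=1+\sum_i\omega_i\rho_i$, with $\omega$ in a cube around $0\in\R^J$ so small that $\rho>0$.
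At $\xi=1$, we have $\Ew[H^j]=(\int_1^2\phi_j\,dv+\omega_j)/\int_1^2\phi_0\,dv$ for $1\le j\le J$.
Thus $(\xi,\Ew[H],\Ew[e^2],\ldots,\Ew[e^J])$ is a coordinate system near $(\xi,\omega)=(1,0)$.
Integration by parts in $t$, with test functions $1$, $H$ and $Y$, gives
\begin{align}
\xi\,\Ew[eY]=2\lambda-2\Ew[e^2],\qquad
\xi^2\,\mathbb V_w[Y]=4\Ew[e^2]-2\lambda-2\Ew[H].
\end{align}
Therefore $(\xi,\omega)\mapsto\mathcal M$ has a nonsingular Jacobian at every nearby point where $\Ew[e^2]\ne\lambda$.
Such points exist because $\Ew[e^2]$ is a coordinate.
Fix one of them.

Near this point, the map for finite $n$ and general $\lambda$ converges in $C^1$ to the map just considered, as $n\to\infty$ and $\lambda\to\lambda_1$.
By the inverse function theorem, there are a ball $O$ around the point, a ball $O'\subset\R^{J+1}$, and a possible value $\lambda_2\neq\lambda_1$ with the following property.
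For $\lambda\in\{\lambda_1,\lambda_2\}$ and all large $n$, the image of Lebesgue measure on $O$ dominates a fixed positive multiple of Lebesgue measure on $O'$.

\emph{Averaging.}
For each of $\lambda_1$ and $\lambda_2$, fix $(k,l)$, and draw $\theta$, $\omega$, $\alpha_1$, $\alpha_{-1}$ independently and uniformly from their ranges.
The law of $D_n$ is the same in both cases, and $|\bar X|\le1/4$ with probability tending to $1/2$.
Given such data, the log-likelihood of $\theta$ minus its maximum lies between two fixed negative multiples of $n(\theta-\bar X)^2$.
Hence the conditional density of $(\xi,\omega)$ is bounded below on $O$, uniformly in large $n$.

On $O$, the differences $\bar\ell_x-\alpha_x$ are $O(n^{-1/2})$, and they do not depend on $\alpha_{\pm1}$.
It follows that the conditional law of $(\bar\ell_1,\bar\ell_{-1},\mathcal M)$ dominates a fixed positive multiple of Lebesgue measure on $[21/4,23/4]^2\times O'$, in both cases.
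The total variation distance between the two averaged laws of $\mathcal S_n$ therefore stays bounded away from one.
If $\Lambda_n$ were consistent for every triple, dominated convergence would give $\Lambda_n(\mathcal S_n)\to\lambda_1$ under the first law and $\Lambda_n(\mathcal S_n)\to\lambda_2$ under the second.
This is a contradiction.
\end{proof}

\subsection{Relation to Earlier Work}

Equation~\eqref{eq_i1} can be written as
\begin{align}
\mathbb V_w[nL_n(w)]=\lambda-\frac{m-1}{\log n}-\frac12\Ew[e\bar z]+O_p(\epsilon_n).
\end{align}
The unobservable term $\Ew[e\bar z]$ is in general of constant order.
Tempering reduces it to order $\sqrt\beta$, which explains the rate in Proposition~\ref{prop_imai}.
Formula~\eqref{eq_est} instead eliminates this term.
The stated error of the estimators in~\cite{WBIC,Imai,TakioSuzuki} is $O_p(1/\sqrt{\log n})$.
The error of $\hat\lambda$ in~\eqref{eq_fine} is $O_p(1/\log n)$, and its leading part is deterministic.
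When $m=1$, exact moments and $\tau=n^{-\gamma}$ give the error $O_p(n^{-\gamma}(\log n)^{2d})$, although this choice of $\tau$ depends on the model.

Several ingredients of the proofs are known.
The renormalized posterior, its derivation by the Mellin transform, and integration by parts in $t$ are due to Watanabe~\cite{WBook09}.
Nakamura and Matsugu~\cite{Nakamura} recently used the same integration by parts to obtain covariance identities for losses on different datasets.
Kariya~\cite{Kariya} computed corrections of order $1/\log n$ to the expected WAIC penalty, as well as third cumulants, in particular mixture and product models.
Estimation through integration by parts is familiar from score matching~\cite{Hyvarinen}, and has been used to separate Gaussian from non-Gaussian directions~\cite{Blanchard}.
The matrix $\hat C$ is studied by Iba~\cite{Iba}, who describes its eigenvalues in regular models.
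Step 1 of Lemma~\ref{lem_rigid} is the classical argument that a gradient map of constant rank has flat fibers~\cite{HartmanNirenberg}.

To our knowledge, the elimination of the empirical process that leads to~\eqref{eq_est} and~\eqref{eq_G}, the rigidity statement in Lemma~\ref{lem_rigid}, and Proposition~\ref{prop_lower} are new.

\subsection{Applications and Limitations of the Main Theorems}

If $r\ge1$, Theorem~\ref{thm_G} gives asymptotically exact prediction intervals for $n(G_n-L(w_0))$ and $nL_n(w_0)$.
One adds quantiles of $\chi^2_{\hat r}/2$ to the computable terms in~\eqref{eq_G} and~\eqref{eq_L}.
If $r=0$, both quantities are recovered up to $o_p(1)$.
This accuracy matters for the diagnostic proposed in~\cite[Section 5.3]{HKT}, because $nL_n(w_0)-\min_wnL_n(w)$ is only $O_p(1)$~\cite{WBook09}.

Both extremes occur.
In a regular realizable model with an interior optimum and a positive prior, $Y$ is standard normal under $\langle\cdot\rangle_0$.
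Then $r=d$ and $|\hat v|=o_p(1)$.
For the other extreme, take non-negative matrix factorization with standard Gaussian noise and true mean zero.
The values of $Y$ are the functions $x\mapsto-\tr(x^\top M)$ for certain entrywise nonnegative matrices $M$.
The support of $Y$ contains no line, so $r=0$ by Lemma~\ref{lem_rigid}(i).
In this model, $|\hat v|^2/(2n)$ equals the realized generalization error up to $o_p(1/n)$.

The chi-square term cannot be removed by using higher central moments of the limiting posterior.
Indeed, put $g=\sum_{j\le r}g_j\omega_j$.
By Lemma~\ref{lem_rigid}(i), under $\langle\cdot\rangle_{\xi_\infty}$ the vector $\Pi Y-g$ is standard normal and independent of $(I-\Pi)Y$, whose law does not involve $g$.
Moreover,
\begin{align}
t^2-t\xi_\infty=\tfrac12\|\Pi Y-g\|^2-\tfrac12\|g\|^2+\tfrac12\|(I-\Pi)Y\|^2-\sum_{j>r}g_j(\omega_j,Y).
\end{align}
Thus the joint law of $t^2-t\xi_\infty$ and $Y$, after centering, does not depend on $g$.

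The results have the following limitations.
\begin{enumerate}
\item They hold for a fixed triple $(q,p,\varphi)$, as do the expansions of WAIC and WBIC.
No uniformity in $q$ is claimed, and $\lambda$ and $r$ can jump as $q$ varies.
\item The rounding in Corollary~\ref{cor_F}(ii) can succeed only when $\log n$ is at least the squared denominator of $\lambda$, so it is mainly of theoretical interest.
The estimators $\hat\lambda$ and $\hat v$ do not use it.
\item Theorem~\ref{thm_G} is not proved without Assumption~\ref{asum_info}.
The models in Proposition~\ref{prop_lower} are unrealizable, so that proposition does not exclude second-moment estimators for narrower classes.
\item The posterior is assumed to be sampled correctly.
Independence of the draws enters only through~\eqref{eq_mc}, so a Markov chain is covered if it satisfies this bound with $S$ replaced by an effective sample size.
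\end{enumerate}

\section{Conclusion}
\label{sec_conc}

We proved that the first three moments of the pointwise log-likelihoods under the ordinary posterior determine the RLCT and its multiplicity, and that two moments do not.
The draws used for WAIC therefore also give the free energy with bounded error.
In realizable models, they give the realized generalization error up to the contribution of the Gaussian directions.
The finite-sample behavior of these estimators, including a data-driven choice of $\tau$, remains to be studied.

\end{document}
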